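\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\clip}{\operatorname{clip}}
\floatname{algorithm}{Mechanism}

\title{Constant Maximin Share with a Polylogarithmic Incentive Ratio\\ for Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible goods to $n$ strategic agents without payments.
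No deterministic truthful mechanism guarantees a constant fraction of the \emph{maximin share (MMS)}, even to two additive agents.
We ask how large the \emph{incentive ratio}, the factor that an agent can gain by misreporting, has to be for such a guarantee to become possible.

For arbitrary \emph{subadditive} valuations, we give a deterministic mechanism that guarantees every agent $\frac{1}{57}$ of his MMS and has an incentive ratio of $O(\log^2 n)$, regardless of the number of goods.
We also give a randomized mechanism that guarantees $\frac{1}{21}$ of the MMS in every outcome and has a constant incentive ratio in expectation.
Both mechanisms allocate all goods, and their guarantees also hold for the AnyPrice share.
We do not claim that they run in polynomial time.
The main tool for the deterministic mechanism is a market for subadditive agents whose prices are stable when one report and one good are changed.
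\end{abstract}

\section{Introduction}

Fairness for indivisible goods is usually measured in one of two ways.
Envy-based notions, such as \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}, compare an agent's bundle with the bundles of the others.
Share-based notions compare it with a benchmark that depends only on his own valuation.
The standard benchmark is the \emph{maximin share (MMS)} \cite{Bud11}, the value that an agent secures by dividing the goods into $n$ bundles and receiving the worst one.
The two approaches can be far apart, since an EF1 allocation may give an agent only $1/n$ of his MMS.
A constant fraction of the MMS has recently been shown to be attainable for all subadditive valuations \cite{FF26}.

Such guarantees refer to the reported valuations, and neither kind survives the requirement of truthfulness.
For two additive agents, a deterministic truthful mechanism that allocates all $m$ goods cannot guarantee EF1, nor more than $1/\lfloor m/2 \rfloor$ of the MMS \cite{ABCM17}.
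Tao and Yang \cite{TY24} therefore keep fairness as a constraint and minimize the \emph{incentive ratio}, which is the largest factor by which a misreport can raise an agent's utility.
For EF1, Round-Robin has an incentive ratio of $2$ with additive valuations \cite{XL20} and with subadditive cancelable valuations \cite{TY24}.
Their results for richer valuations are much less favorable.
The ratio of Round-Robin is $n$ for submodular valuations.
For XOS valuations it is $\lceil m/n \rceil$, and the envy can grow linearly in $m/n$.

We show that strong share-based fairness is compatible with a far smaller incentive ratio, throughout the class of subadditive valuations.

\subsection{Our Contributions}

Our two main results are as follows, and Table~\ref{tab:results} places them next to earlier work.
\begin{itemize}
    \item For subadditive valuations, there is a deterministic $\frac{1}{57}$-MMS mechanism with an incentive ratio of $O(\log^2 n)$ (Theorem~\ref{thm:det}). Neither guarantee depends on $m$.
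    \item For subadditive valuations, there is a randomized mechanism that is $\frac{1}{21}$-MMS in every outcome and has an incentive ratio of at most $315$ in expectation (Theorem~\ref{thm:rand}).
\end{itemize}
To our knowledge, these are the first constant-MMS mechanisms for subadditive valuations with an incentive ratio sublinear in $n$.
We have not optimized the constants, and we impose no limits on computation.
We do not know whether a deterministic mechanism can make both guarantees constant.

Tao and Yang also ask what randomization can achieve.
Besides Theorem~\ref{thm:rand}, we give a short answer for EF1.
For arbitrary monotone valuations, there is a randomized mechanism that is EF1 in every outcome and has an incentive ratio of at most $n$ in expectation (Theorem~\ref{thm:ef1}).
For deterministic EF1 mechanisms, the ratio is infinite already with cancelable valuations \cite{TY24}.

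\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
Valuations & Mechanism & Fairness & Incentive Ratio & Source \\ \midrule
Additive & deterministic & $\Omega(1/\log n)$-MMS & $2$ & \cite{HS21,XL20} \\
Additive & randomized & $1/6$-MMS & $1$ & \cite{MTW26} \\
Submodular & deterministic & $1/2$-EF1 & $n$ & \cite{TY24} \\ \midrule
Subadditive & deterministic & $1/57$-MMS & $O(\log^2 n)$ & Theorem~\ref{thm:det} \\
Subadditive & randomized & $1/21$-MMS & $315$ & Theorem~\ref{thm:rand} \\
Monotone & randomized & EF1 & $n$ & Theorem~\ref{thm:ef1} \\ \bottomrule
\end{tabular}
\caption{Upper bounds on the incentive ratio of fair mechanisms. For randomized mechanisms, fairness holds in every outcome and the incentive ratio compares expected utilities.}
\label{tab:results}
\end{table}

Both MMS mechanisms first let each agent take one sufficiently valuable good or wait for a fair bundle.
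With randomization, a waiting agent can be made to receive each good with small probability, so no report lets him aim at the goods he wants.
A deterministic mechanism has no such protection.
Whatever bundle it hands out may be all that some other valuation cares about, and an agent with that valuation must obtain comparable value by telling the truth.

We therefore compute prices with two properties.
Under every report, an agent receives at most one good plus a cheap bundle.
Under the truthful report, he receives a good approximation of his best cheap bundle.
The difficulty is that the prices must remain stable when he misreports.
A misreport can change which good he takes first, and this good may be worth arbitrarily more to all other agents than everything else that is left.
Moreover, removing a tiny part of a bundle can halve its subadditive value, and this can happen to many agents at once.
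Our market handles the first problem with a capacity constraint on large goods.
It handles the second with a congestion penalty whose weights come from each agent's AnyPrice share.

\subsection{Related Work}

For subadditive valuations without incentives, Li and Sun \cite{LS26} obtain $\Omega(1/\log^* n)$-MMS allocations.
Feige and Fine \cite{FF26} obtain $\frac18$ of the MMS and $\frac19$ of the AnyPrice share of Babaioff, Ezra, and Feige \cite{BEF24}.
A constant guarantee in expected polynomial time with demand queries appears in \cite{CF26}.
We use the AnyPrice share result of \cite{FF26} and Feige's conversion of multi-allocations into allocations \cite{Fei25} as black boxes.
Our first phase is the usual removal of large goods.
In the form of a single pass over the agents, it is also used by Feige \cite{Fei26} to obtain ex-ante share guarantees.

For additive valuations, the closest results concern truthfulness in expectation.
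Babaioff, Feige, and Manaker Morag \cite{BFM26} achieve $\Omega(1/\log n)$-MMS in every outcome, and Ma, Tao, and Wang \cite{MTW26} achieve $\frac16$-MMS.
Theorem~\ref{thm:rand} is thus of interest only beyond additive valuations.
Among deterministic mechanisms for additive valuations, a suitable picking sequence is $\Omega(1/\log n)$-MMS \cite{HS21}, and every picking sequence has an incentive ratio of at most $2$ \cite{XL20}.
On that domain, this combination is incomparable with Theorem~\ref{thm:det}.

The idea of limiting manipulation through a market comes from divisible resources, where maximum Nash welfare has an incentive ratio of $2$ \cite{CDT22,BTWY23}.
Our market is a regularized form of the configuration program for Nash welfare \cite{FL24}.
Penalizing a high power of the load is a familiar device in load balancing \cite{AAG95}.

\section{Preliminaries}

There are $n \geq 2$ agents $N = [n]$ and a nonempty set $G$ of $m$ goods.
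An \emph{allocation} $(A_1, \ldots, A_n)$ is a partition of $G$.
Every valuation $v_i$ satisfies $v_i(\emptyset) = 0$ and is monotone.
Except in Appendix~\ref{sec:ef1}, all true and reported valuations are \emph{subadditive}, meaning that $v_i(S \cup T) \leq v_i(S) + v_i(T)$ for all $S, T \subseteq G$.
We abbreviate $v_i(\{g\})$ to $v_i(g)$ and $S \setminus \{g\}$ to $S - g$.
For a vector $c$ indexed by goods, $c(S) = \sum_{g \in S} c(g)$.
Logarithms are to base $2$.

\begin{definition}[$\alpha$-MMS]
The \emph{maximin share} $\MMS_i$ of agent $i$ is the maximum of $\min_j v_i(P_j)$ over all partitions $(P_1, \ldots, P_n)$ of $G$.
An allocation $A$ is \emph{$\alpha$-MMS} if $v_i(A_i) \geq \alpha \cdot \MMS_i$ for every $i \in N$.
\end{definition}

A \emph{mechanism} $\calM$ maps the reported valuations to an allocation, possibly at random, and $\calM_i$ denotes the bundle of agent $i$.
It satisfies a fairness notion if every possible outcome does so with respect to the reports.

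\begin{definition}[Incentive Ratio]
A mechanism $\calM$ has an \emph{incentive ratio} of at most $\rho(n)$ if, for every set of goods, every profile $(v_1, \ldots, v_n)$, every agent $i$, and every report $v_i'$,
\begin{align*}
    \E\big[v_i(\calM_i(v_i', v_{-i}))\big] \leq \rho(n) \cdot \E\big[v_i(\calM_i(v_i, v_{-i}))\big].
\end{align*}
The expectations are over the randomness of $\calM$, if any.
\end{definition}

\subsection{AnyPrice Shares and Multi-Allocations}

For a nonempty $S \subseteq G$ and a positive integer $k$, the \emph{AnyPrice share} \cite{BEF24} is
\begin{align*}
    \APS_k(v, S) = \min_{\mu} \ \max\{v(T) : T \subseteq S,\ \mu(T) \leq 1/k\},
\end{align*}
where $\mu$ ranges over nonnegative vectors on $S$ with $\mu(S) = 1$.
We set $\APS_k(v, \emptyset) = 0$ and write
\begin{align*}
    s_i = \APS_n(v_i, G).
\end{align*}

\begin{lemma}[\cite{BEF24}; see {\cite[Proposition 2.1 and Lemma 2.1]{FF26}}]\label{lem:aps}
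The following hold.
\begin{enumerate}
    \item $\APS_k(v, S) \geq z$ if and only if there is a random set $T \subseteq S$ such that $v(T) \geq z$ always and $\Pr[g \in T] \leq 1/k$ for every good $g$.
    \item If $k \geq 2$ and $g \in S$, then $\APS_{k-1}(v, S - g) \geq \APS_k(v, S)$.
\end{enumerate}
\end{lemma}

The first part gives $s_i \geq \MMS_i$, so it suffices to approximate $s_i$.
We rely on two further results.

\begin{theorem}[{\cite[Corollary 1.1]{FF26}}]\label{thm:ff}
For any $k$ subadditive agents and any set $S$ of goods, there is an allocation of $S$ that gives every agent $i$ a value of at least $\frac19 \APS_k(v_i, S)$.
\end{theorem}

\begin{lemma}[\cite{Fei25}; see {\cite[Lemma 3.2]{FF26}}]\label{lem:two}
Let $Y_1, \ldots, Y_n$ be sets such that every good lies in at most two of them.
Suppose that $v_i$ is subadditive and $v_i(g) \leq x_i$ for all $g \in Y_i$, where $x_i \geq 0$.
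Then there are disjoint sets $Z_i \subseteq Y_i$ with $v_i(Z_i) \geq (v_i(Y_i) - x_i)/2$ for every $i$.
\end{lemma}

\begin{corollary}\label{cor:multi}
If instead every good lies in at most $d$ of the sets, where $d$ is a power of two, then there are disjoint sets $Z_i \subseteq Y_i$ with $v_i(Y_i) \leq d \, (v_i(Z_i) + x_i)$ for every $i$.
\end{corollary}

\begin{proof}
Suppose that $d \geq 2$.
Make $d/2$ copies of each good, and give each of its holders one copy so that no copy has more than two holders.
Value a set of copies as the underlying set of goods.
Lemma~\ref{lem:two} then reduces the number of holders of each good to at most $d/2$, while each quantity $v_i(Y_i) + x_i$ drops by a factor of at most $2$.
Repeat this $\log d$ times.
\end{proof}

We will twice use the following way of splitting a bundle.

\begin{lemma}\label{lem:split}
Let $c$ be a nonnegative vector.
Every set $B$ can be partitioned into at most $2c(B) + 1$ pieces, each of which is a single good or has $c$-value at most $1$.
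\end{lemma}

\begin{proof}
Take a partition into such pieces with as few pieces as possible.
Any two pieces have total $c$-value more than $1$, since otherwise they could be merged.
Pairing up the pieces gives the bound.
\end{proof}

\subsection{Take or Wait}\label{sec:take}

Both MMS mechanisms begin with the following procedure, which has a parameter $\gamma \in (0, \frac13)$.
The agents are considered in the order $1, \ldots, n$.
Let $G_i$ be the set of goods available at the turn of agent $i$, and define
\begin{align*}
    n_i = n - |G \setminus G_i|, \qquad x_i = \max_{g \in G_i} v_i(g), \qquad \sigma_i = \APS_{n_i}(v_i, G_i),
\end{align*}
with $x_i = 0$ if $G_i = \emptyset$.
We have $n_i \geq n - i + 1$, and $\sigma_i \geq s_i$ by Lemma~\ref{lem:aps}.
Note that $G_i$ and $n_i$ do not depend on the report of agent $i$.

Agent $i$ has a \emph{target} $\tau_i$, which will be either $s_i$ or $\sigma_i$.
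If $G_i \neq \emptyset$ and $x_i \geq \gamma \tau_i$, he \emph{takes} his favorite good in $G_i$, with ties broken by index.
Otherwise, he \emph{waits}.
Let $W$ be the set of waiting agents, and let $M$ be the set of goods left at the end.

The waiting agents can be served with bundles that are cheap under any prescribed costs.

\begin{lemma}\label{lem:cheap}
For every $i \in W$, let $c_i$ be a nonnegative vector on $M$.
There are disjoint sets $F_i \subseteq M$, $i \in W$, such that
\begin{align*}
    v_i(F_i) \geq \frac{1 - 3\gamma}{18} \, \tau_i
    \qquad \text{and} \qquad
    c_i(F_i) \leq \frac{6 \, c_i(M)}{n_i}.
\end{align*}
\end{lemma}

\begin{proof}
Let $r = |W| \geq 1$ and fix $i \in W$.
Since $n - r$ goods are taken in total, $|G_i \setminus M| = n_i - r$, and in particular $n_i \geq r$.
Put $\eta_i = (1 - 3\gamma)\tau_i/2$.
We construct a random subset of $M$ that always has value at least $\eta_i$ and cost at most $6c_i(M)/n_i$, and that contains each good with probability at most $1/r$.
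If $\tau_i = 0$, the empty set suffices, so assume that $\tau_i > 0$.

As $\tau_i \leq \sigma_i$, Lemma~\ref{lem:aps} gives a random set $T \subseteq G_i$ of value at least $\tau_i$ that contains each good with probability at most $1/n_i$.
Then $\E|T \setminus M| \leq 1$ and $\E[c_i(T \cap M)] \leq c_i(M)/n_i$.
By Markov's inequality, with probability at least $1 - \frac13 - \frac16 = \frac12$ we have both
\begin{align*}
    |T \setminus M| \leq 2 \qquad \text{and} \qquad c_i(T \cap M) \leq 6c_i(M)/n_i.
\end{align*}
Condition on this event.
Each good now lies in $T$ with probability at most $2/r$.
Since agent $i$ waits, every good in $G_i$ is worth at most $\gamma\tau_i$ to him, so $v_i(T \cap M) \geq (1 - 2\gamma)\tau_i = 2\eta_i + \gamma\tau_i$.
A minimal subset of $T \cap M$ with value at least $\eta_i$ has value at most $\eta_i + \gamma\tau_i$.
By subadditivity, its complement in $T \cap M$ also has value at least $\eta_i$.
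Choosing one of these two parts uniformly gives the required random set.

Let $\mathcal{B}_i$ be its support, and define $\hat v_i(S) = \max_{B \in \mathcal{B}_i} v_i(S \cap B)$.
This valuation is subadditive, and $\APS_r(\hat v_i, M) \geq \eta_i$ by Lemma~\ref{lem:aps}.
Theorem~\ref{thm:ff} gives disjoint sets $A_i \subseteq M$ with $\hat v_i(A_i) \geq \eta_i/9$ for all $i \in W$.
Let $F_i = A_i \cap B$ for a set $B \in \mathcal{B}_i$ attaining $\hat v_i(A_i)$.
\end{proof}

\section{Deterministic Mechanisms}

This section establishes our main result.

\begin{theorem}\label{thm:det}
For subadditive valuations, there is a deterministic mechanism that gives every agent $i$ a value of at least $s_i/57 \geq \MMS_i/57$ and has an incentive ratio of $O(\log^2 n)$.
\end{theorem}

We define the market, prove that its prices are stable, and round its solution.
The mechanism itself is assembled in Section~\ref{sec:mechanism}.
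Throughout, let
\begin{align*}
    p = \lceil \log n \rceil + 1, \qquad \text{so that } p \geq 2 \text{ and } 2^p \geq 2n.
\end{align*}

\subsection{The Market}

We first associate some data with each agent $k$.
It is important that these data depend only on his own report.

Fix a vector $\mu_k$ that attains the minimum in the definition of $s_k$, and let $\nu_k(g) = \min\{1, n\mu_k(g)\}$.
Then $\nu_k(G) \leq n$, and
\begin{align}\label{eqn:negligible}
    \nu_k(T) < 1 \quad \Longrightarrow \quad v_k(T) \leq s_k.
\end{align}
A good $g$ is \emph{large} for agent $k$ if $\nu_k(g) = 1$.
Let $\ell_k(g) \in \{0, 1\}$ indicate this, and define the \emph{weight} $\omega_k(g) = \nu_k(g)^{1/p} \in [0, 1]$.
A bundle is \emph{special} for agent $k$ if it consists of exactly one good and that good is large for him.
All other bundles are \emph{ordinary}.

Let $a_k > 0$ be the larger of $s_k$ and the smallest positive value of a single good, with $a_k = 1$ if $v_k$ is identically zero.
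Define
\begin{align*}
    \tilde v_k(S) =
    \begin{cases}
        v_k(S), & |S| \leq 1, \\
        \min_{g \in S} v_k(S - g), & |S| \geq 2,
    \end{cases}
    \qquad \text{and} \qquad
    f_k(S) = \frac{1}{10} \log\big(a_k + \tilde v_k(S)\big).
\end{align*}
Clearly $\tilde v_k \leq v_k$.
Conversely,
\begin{align}\label{eqn:half}
    \text{every set } T \text{ has a subset } T' \text{ with } \tilde v_k(T') \geq v_k(T)/2.
\end{align}
Indeed, if $|T| \geq 2$ and $g$ attains the minimum above, then $v_k(T) \leq \tilde v_k(\{g\}) + \tilde v_k(T)$.

A \emph{market} consists of a group $K$ of fewer than $n$ agents and a set $M \subseteq G$ with $|G \setminus M| \leq n$.
We model the goods outside $M$ as already occupied: let $h(g) = 3$ for $g \notin M$ and $h(g) = 0$ for $g \in M$.
The market chooses, for each $k \in K$, the distribution of a random bundle $S_k \subseteq G$.
These distributions induce the loads
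\begin{align*}
    L(g) = h(g) + \sum_{k \in K} \omega_k(g) \Pr[g \in S_k],
    \qquad
    \Lambda(g) = h(g) + \sum_{k \in K} \ell_k(g) \Pr[g \in S_k],
\end{align*}
which satisfy $\Lambda(g) \leq L(g)$.
With $\Psi(y) = \int_0^y \min\{t, 1\}^{p-1} \, dt$, the market solves
\begin{align}\label{eqn:program}
    \text{maximize} \quad \sum_{k \in K} \E[f_k(S_k)] - \sum_{g \in G} \Psi(L(g))
    \qquad \text{subject to} \quad \Lambda(g) \leq 3 \ \text{ for all } g \in G.
\end{align}
The objective is concave and continuously differentiable.
The feasible region is a polytope, and it is nonempty because all bundles may be empty.
Fix an optimal solution, say the lexicographically first one, and call the bundles in the support of $S_k$ the \emph{demanded} bundles of agent $k$.
Define
\begin{align*}
    z(g) = \min\{L(g), 1\}, \qquad \phi(g) = z(g)^{p-1}, \qquad Q(g) = z(g)^p.
\end{align*}
We call $Q$ the \emph{market price}.
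By the Karush--Kuhn--Tucker conditions, there are multipliers $\lambda(g) \geq 0$ such that
\begin{align}\label{eqn:slack}
    \lambda(g) > 0 \quad \Longrightarrow \quad L(g) \geq \Lambda(g) = 3,
\end{align}
and every demanded bundle of agent $k$ maximizes $f_k(S) - \pi_k(S)$ over all $S \subseteq G$, where
\begin{align*}
    \pi_k(g) = \omega_k(g)\phi(g) + \ell_k(g)\lambda(g).
\end{align*}

An agent may be willing to pay arbitrarily much for a special bundle.
The definition of $\tilde v_k$ ensures that he pays little for any other bundle.

\begin{lemma}\label{lem:ordinary}
Every ordinary demanded bundle $S$ of agent $k$ satisfies $\pi_k(S) \leq \frac12$.
\end{lemma}

\begin{proof}
The empty bundle is free.
If $S = \{g\}$, then $g$ is not large, so $v_k(g) \leq s_k \leq a_k$ by \eqref{eqn:negligible}.
Comparing $S$ with the empty bundle gives $\pi_k(S) \leq \frac{1}{10}$.

Suppose that $|S| \geq 2$.
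For each $g \in S$, \eqref{eqn:half} gives $T' \subseteq S - g$ with $\tilde v_k(T') \geq v_k(S - g)/2 \geq \tilde v_k(S)/2$.
Switching from $S$ to $T'$ lowers $f_k$ by at most $\frac{1}{10}$, so $\pi_k(g) \leq \frac{1}{10}$.
Hence, if $\pi_k(S) > \frac12$, we can partition $S$ into two parts that each have $\pi_k$-value more than $\frac{2}{10}$.
One part is worth at least $v_k(S)/2$, so it has a subset $T'$ with $\tilde v_k(T') \geq \tilde v_k(S)/4$.
Switching to $T'$ lowers $f_k$ by at most $\frac{2}{10}$ and saves more than $\frac{2}{10}$, a contradiction.
\end{proof}

Many agents may demand a good for which their weights are small.
They can afford to give up such goods, and we keep for agent $k$ only the goods in
\begin{align*}
    R_k = \{g \in M : Q(g) < 2n \, \nu_k(g)\}.
\end{align*}

\begin{lemma}\label{lem:market}
The solution of every market has the following properties.
\begin{enumerate}
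    \item $Q(M) \leq |K|$.
    \item If $S$ is an ordinary demanded bundle of agent $k$, then $v_k(S \setminus R_k) \leq s_k$ and $Q(S \cap R_k) \leq 1$.
    \item For every good $g$, $\sum_{k \in K} \Pr[S_k \text{ is ordinary and } g \in S_k \cap R_k] \leq 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Q(g) \leq L(g)\phi(g)$, and $h$ vanishes on $M$.
Therefore,
\begin{align*}
    Q(M) \leq \sum_{k \in K} \E\Big[\sum_{g \in S_k} \omega_k(g)\phi(g)\Big].
\end{align*}
The inner sum is at most $1$ for a special bundle and at most $\frac12$ for an ordinary one.
This proves the first property, and it follows that $Q(G) \leq |K| + n < 2n$.

Let $S$ be an ordinary demanded bundle of agent $k$.
We claim that $\nu_k(g) \leq Q(g)/(2n)$ for every $g \in S \setminus R_k$.
For $g \in M$, this is the definition of $R_k$.
For $g \notin M$, we have $\phi(g) = Q(g) = 1$, so $\omega_k(g) \leq \frac12$ by Lemma~\ref{lem:ordinary}, and thus $\nu_k(g) \leq 2^{-p} \leq 1/(2n)$.
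Consequently, $\nu_k(S \setminus R_k) < 1$, and \eqref{eqn:negligible} gives $v_k(S \setminus R_k) \leq s_k$.
Taking $p$-th roots in the definition of $R_k$, we get
\begin{align}\label{eqn:relevant}
    z(g) < 2\omega_k(g) \qquad \text{for all } g \in R_k.
\end{align}
Hence $Q(g) = z(g)\phi(g) \leq 2\pi_k(g)$ on $R_k$, and $Q(S \cap R_k) \leq 1$.

Finally, let $y$ be the sum in the third property, and assume that $y > 0$.
If $z(g) = 1$, then \eqref{eqn:relevant} gives $\pi_k(g) > \frac12$ for every agent $k$ contributing to $y$, contrary to Lemma~\ref{lem:ordinary}.
So $z(g) = L(g)$.
By \eqref{eqn:relevant} again, $L(g) > y L(g)/2$, which implies $y < 2$.
\end{proof}

Let $\theta_k$ be the smallest value $v_k(S)$ of a demanded bundle $S$ of agent $k$.
This quantity controls his value for every cheap bundle.

\begin{lemma}\label{lem:best}
Let $k \in K$, and let $x \geq 0$ satisfy $v_k(g) \leq x$ for all $g \in M$.
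For every $B \subseteq M$,
\begin{align*}
    v_k(B) \leq (4Q(B) + 5) \cdot \max\{x, \ 2^{11}(a_k + \theta_k)\}.
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} with $c(g) = 2Q(g) + 2\nu_k(g)/n$.
Since $\nu_k(G) \leq n$, there are at most $4Q(B) + 5$ pieces.
A single good is worth at most $x$, so consider a piece $T$ with $c(T) \leq 1$.
Every $g \in T$ has $Q(g) < 1$, and hence $\lambda(g) = 0$ by \eqref{eqn:slack}.
Thus,
\begin{align*}
    \pi_k(g) = n^{1/p} \Big(\frac{\nu_k(g)}{n}\Big)^{1/p} Q(g)^{1 - 1/p}
    \leq 2\max\Big\{\frac{\nu_k(g)}{n}, Q(g)\Big\} \leq c(g),
\end{align*}
and so $\pi_k(T) \leq 1$.
Take $T' \subseteq T$ as in \eqref{eqn:half} and a demanded bundle $S$ with $v_k(S) = \theta_k$.
The optimality of $S$ gives $f_k(S) \geq f_k(T') - 1$.
Therefore $a_k + \theta_k \geq 2^{-10}\tilde v_k(T') \geq 2^{-11} v_k(T)$.
Summing over the pieces proves the lemma.
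\end{proof}

\subsection{Stability of Prices}

The next lemma is the heart of the proof.
A bundle that is cheap after a misreport costs only $O(\log n)$ under the truthful report.

\begin{lemma}\label{lem:stable}
Consider two markets with the same group $K$, in which all agents except one, $i$, have the same reports.
Suppose that their sets of goods satisfy $|M \setminus M'| \leq 1$ and $|M' \setminus M| \leq 1$.
Then their market prices satisfy
\begin{align*}
    Q(B) \leq 4Q'(B) + 64p \qquad \text{for every } B \subseteq G.
\end{align*}
\end{lemma}

\begin{proof}
Primes refer to the second market, and $\Delta$ denotes a quantity in the second market minus the same quantity in the first.
Let
\begin{align*}
    \Gamma = \sum_{g \in G} \Delta L(g) \, \Delta\phi(g).
\end{align*}
Every term is nonnegative, since $\phi$ is a nondecreasing function of $L$.
We first prove that $\Gamma \leq 16$.
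We have no bound on the multipliers, so we truncate price changes with the function $\clip(y) = \max\{-1, \min\{y, 1\}\}$.

\paragraph{Splitting $\Gamma$ among the agents.}
Let $e(g) = \clip(\Delta\phi(g) + \Delta\lambda(g))$.
As $|\Delta\phi(g)| \leq 1$, the difference $e(g) - \Delta\phi(g)$ is zero or has the sign of $\Delta\lambda(g)$.
If $\Delta\lambda(g) > 0$, then $\Lambda'(g) = 3$ and so $\Delta\Lambda(g) \geq 0$.
Likewise, $\Delta\lambda(g) < 0$ implies $\Delta\Lambda(g) \leq 0$.
Hence,
\begin{align*}
    \Gamma \leq \sum_{g \in G} \Big( \Delta L(g) \, \Delta\phi(g) + \Delta\Lambda(g) \, \big(e(g) - \Delta\phi(g)\big) \Big).
\end{align*}
For $k \in K$, define
\begin{align*}
    D_k(g) &= \omega_k(g)\Delta\phi(g) + \ell_k(g)\Delta\lambda(g), \\
    d_k(g) &= \clip(D_k(g)) = \omega_k(g)\Delta\phi(g) + \ell_k(g)\big(e(g) - \Delta\phi(g)\big).
\end{align*}
The last equality holds because $\omega_k(g) = 1$ for large goods and $|D_k(g)| \leq 1$ for all other goods.
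Define $D_k'$ and $d_k'$ in the same way from $\omega_k'$ and $\ell_k'$.
For $k \neq i$, they coincide with $D_k$ and $d_k$.
Expanding the loads gives
\begin{align}\label{eqn:expand}
    \Gamma \leq \sum_{g \in G} \Delta h(g) \, e(g) + \sum_{k \in K} \Big( \E[d_k'(S_k')] - \E[d_k(S_k)] \Big).
\end{align}
The first sum is at most $6$, since $h$ and $h'$ differ on at most two goods.

\paragraph{The effect of truncation.}
Let
\begin{align*}
    X = \{g : \phi(g) \leq \tfrac12, \ \lambda'(g) > 0\}
    \qquad \text{and} \qquad
    X' = \{g : \phi'(g) \leq \tfrac12, \ \lambda(g) > 0\}.
\end{align*}
We claim that every bundle $S$ demanded by an agent $k$ in the first market satisfies
\begin{align}\label{eqn:clip1}
    d_k(S) \geq -1 \qquad \text{and} \qquad d_k(S) \geq \clip(D_k(S)) - \tfrac12 \ell_k(S \cap X).
\end{align}
If $S$ is special, then $d_k(S) = \clip(D_k(S))$ and the claim is clear.
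Suppose that $S$ is ordinary.
Since $D_k(g) \geq -\pi_k(g)$, Lemma~\ref{lem:ordinary} shows that the negative values of $D_k$ on $S$ sum to at least $-\frac12$.
If no $g \in S$ has $D_k(g) > 1$, then $d_k(S) = D_k(S) \geq -\frac12$, and \eqref{eqn:clip1} follows.
Otherwise, take $g \in S$ with $D_k(g) > 1$.
This good is large for agent $k$ and has $\lambda'(g) > 0$.
It also has $\phi(g) \leq \pi_k(g) \leq \frac12$, so $g \in X$.
In this case $d_k(S) \geq 1 - \frac12$ and $\ell_k(S \cap X) \geq 1$, which again gives \eqref{eqn:clip1}.

By symmetry, every bundle $S'$ demanded by agent $k$ in the second market satisfies
\begin{align}\label{eqn:clip2}
    d_k'(S') \leq 1 \qquad \text{and} \qquad d_k'(S') \leq \clip(D_k'(S')) + \tfrac12 \ell_k'(S' \cap X').
\end{align}

\paragraph{Bounding $\Gamma$.}
By the first inequalities in \eqref{eqn:clip1} and \eqref{eqn:clip2}, agent $i$ contributes at most $2$ to \eqref{eqn:expand}.
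Let $k \neq i$, and let $S$ and $S'$ be bundles that he demands in the first and second market, respectively.
Then
\begin{align*}
    f_k(S) - \pi_k(S) \geq f_k(S') - \pi_k(S')
    \qquad \text{and} \qquad
    f_k(S') - \pi_k'(S') \geq f_k(S) - \pi_k'(S).
\end{align*}
Since $D_k = \pi_k' - \pi_k$, adding these gives $D_k(S) \geq D_k(S')$.
As $\clip$ is monotone,
\begin{align*}
    d_k(S') - d_k(S) \leq \tfrac12 \ell_k(S \cap X) + \tfrac12 \ell_k(S' \cap X').
\end{align*}
Taking expectations and summing over the agents, we obtain
\begin{align*}
    \Gamma \leq 8 + \tfrac12 \Lambda(X) + \tfrac12 \Lambda'(X').
\end{align*}
For $g \in X$, we have $\Lambda(g) \leq L(g) < 1$, whereas $L'(g) \geq 3$ and $\phi'(g) = 1$ by \eqref{eqn:slack}.
The term of $g$ in $\Gamma$ is therefore at least $2 \cdot \frac12 = 1 > \Lambda(g)$.
Symmetrically, the term of every $g \in X'$ exceeds $\Lambda'(g)$.
The sets $X$ and $X'$ are disjoint, so $\Gamma \leq 8 + \Gamma/2$, and hence $\Gamma \leq 16$.

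\paragraph{From $\Gamma$ to prices.}
If $\phi(g) \leq 2\phi'(g)$, then $Q(g) = \phi(g)^{p/(p-1)} \leq 4Q'(g)$.
Otherwise, $z'(g) < 2^{-1/(p-1)} z(g) < 1$, so $L'(g) = z'(g)$.
Using $1 - 2^{-y} \geq y/2$ for $y \in [0, 1]$, we get $L(g) - L'(g) \geq z(g)/(2p)$.
Since also $\phi(g) - \phi'(g) \geq \phi(g)/2$, the term of $g$ in $\Gamma$ is at least $Q(g)/(4p)$.
The goods of this second kind thus have total price at most $4p\Gamma \leq 64p$.
\end{proof}

\subsection{Rounding}

For $j = 0, \ldots, \lfloor \log n \rfloor$, let
\begin{align*}
    K_j = \{i \in N : 2^j \leq n - i + 1 < 2^{j+1}\}.
\end{align*}
There are at most $p$ such groups.
Agent $n$ forms a group by himself, so every group has fewer than $n$ agents.
After the procedure of Section~\ref{sec:take}, we solve a separate market for each group on the same set $M$.
For an agent $i$, the objects $S_i$, $R_i$, and $\theta_i$ refer to the market of his group, and $Q_i$ denotes its market price.
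His group has at most $n - i + 1$ members, so Lemma~\ref{lem:market} gives
\begin{align}\label{eqn:total}
    Q_i(M) \leq n - i + 1 \leq n_i.
\end{align}
All these markets can be rounded together at a logarithmic loss.

\begin{lemma}\label{lem:round}
There are disjoint sets $Z_1, \ldots, Z_n \subseteq M$ such that, for every $i \in N$,
\begin{align*}
    Q_i(Z_i) \leq 1 \qquad \text{and} \qquad \theta_i \leq 24p \, (v_i(Z_i) + x_i) + 2\max\{s_i, x_i\}.
\end{align*}
\end{lemma}

\begin{proof}
Draw the bundles $S_1, \ldots, S_n$ independently.
Let $Y_i = S_i \cap R_i$ if $S_i$ is ordinary, and let $Y_i = \emptyset$ otherwise.
By Lemma~\ref{lem:market}, $Q_i(Y_i) \leq 1$, and $\theta_i \leq v_i(Y_i) + s_i$ when $S_i$ is ordinary.
When $S_i$ is special, its good lies in $M$ by the constraint in \eqref{eqn:program}, so $\theta_i \leq x_i$.

The number of sets $Y_i$ containing a given good is a sum of independent indicators, with mean at most $2p$ by Lemma~\ref{lem:market}.
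By the Chernoff bound, it reaches $12p$ with probability at most $2^{-12p}$.
Let $H$ be the set of goods for which this happens.
Then $\E[\sum_i \nu_i(H)] \leq n^2 \, 2^{-12p} < 1$.
Fix an outcome in which $\nu_i(H) < 1$ for every $i$.
By \eqref{eqn:negligible},
\begin{align*}
    \theta_i \leq v_i(Y_i \setminus H) + 2\max\{s_i, x_i\}.
\end{align*}
It remains to apply Corollary~\ref{cor:multi} to the sets $Y_i \setminus H$, with $d$ the power of two in $[12p, 24p)$.
\end{proof}

\subsection{The Mechanism}\label{sec:mechanism}

Mechanism~\ref{alg:det} combines the fair bundles of Lemma~\ref{lem:cheap} with the market bundles of Lemma~\ref{lem:round}.
Whenever a lemma asserts that certain sets exist, the mechanism uses the first such sets in a fixed order.
It is therefore deterministic.

\begin{algorithm}[!htp]
\caption{A Deterministic Mechanism for Subadditive Valuations}
\label{alg:det}
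\begin{algorithmic}[1]
    \State Run the procedure of Section~\ref{sec:take} with $\gamma = \frac{1}{57}$ and $\tau_i = s_i$, obtaining $W$ and $M$.
    \State Solve the market \eqref{eqn:program} on $M$ for each group $K_j$, obtaining the prices $Q_i$.
    \State Choose sets $Z_i$ as in Lemma~\ref{lem:round}.
    \State Choose sets $F_i$ as in Lemma~\ref{lem:cheap} with $c_i = Q_i$, and let $F_i = \emptyset$ for $i \notin W$.
    \State Apply Lemma~\ref{lem:two} to the sets $F_i \cup Z_i$, obtaining disjoint sets $U_i \subseteq F_i \cup Z_i$.
    \State Give every agent $i$ the set $U_i$ and the good he took, if any.
    \State Give all remaining goods to agent $n$.
\end{algorithmic}
\end{algorithm}

The targets $s_i$ do not depend on the other reports.
As in the analysis of Round-Robin \cite{XL20,TY24}, this prevents the effect of one changed pick from growing.

\begin{lemma}\label{lem:onegood}
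If one agent changes his report, and the set left after the first line of Mechanism~\ref{alg:det} changes from $M$ to $M'$, then $|M \setminus M'| \leq 1$ and $|M' \setminus M| \leq 1$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the sets of available goods in the two runs.
Just after the turn of the deviating agent, $|P \setminus P'| \leq 1$.
Every later agent has the same ranking and the same set of acceptable goods in both runs.
His turn adds a good $g'$ to $P \setminus P'$ only if he takes $g'$ from $P'$ but leaves it in $P$.
In that case he takes a higher-ranked good $g$ from $P$.
This good is not in $P'$, so it leaves $P \setminus P'$.
Hence $|P \setminus P'|$ never increases.
The other bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix a profile and an agent $i$, and let $u$ be his utility when he reports truthfully.
Unprimed symbols refer to this run.

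\paragraph{Fairness.}
If agent $i$ takes a good, then $u \geq x_i \geq s_i/57$.
If he waits, then $x_i \leq s_i/57$, and Lemma~\ref{lem:cheap} gives $v_i(F_i) \geq 3s_i/57$.
By Lemma~\ref{lem:two}, $u \geq (v_i(F_i) - x_i)/2 \geq s_i/57$.
In both cases,
\begin{align}\label{eqn:base}
    u \geq \max\{x_i, \ s_i/57\}.
\end{align}

\paragraph{Incentive ratio.}
Under every report, agent $i$ receives a subset of $G_i$.
If $x_i = 0$, all such subsets are worthless to him, so assume that $x_i > 0$.
Then $a_i \leq \max\{s_i, x_i\} \leq 57u$.
Lemma~\ref{lem:two} and \eqref{eqn:base} give $v_i(Z_i) \leq 2u + x_i \leq 3u$.
Together with Lemma~\ref{lem:round}, this yields
\begin{align}\label{eqn:theta}
    a_i + \theta_i \leq (96p + 171) \, u.
\end{align}

Now let agent $i$ misreport, and use primes for the resulting run.
He receives at most one good from $G_i$ in the first line, together with a set $B \subseteq M'$.
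If $i < n$, then $B \subseteq F_i' \cup Z_i'$, so $Q_i'(B) \leq 6 + 1$ by Lemma~\ref{lem:cheap}, Lemma~\ref{lem:round}, and \eqref{eqn:total}.
If $i = n$, then $Q_i'(B) \leq Q_i'(M') \leq 1$ by \eqref{eqn:total}.
By Lemma~\ref{lem:onegood}, we may apply Lemma~\ref{lem:stable} to the two markets of his group, and we obtain
\begin{align*}
    Q_i(B \cap M) \leq 28 + 64p.
\end{align*}
Moreover, $B \setminus M$ contains at most one good, which lies in $G_i$.
By Lemma~\ref{lem:best} and \eqref{eqn:theta}, his true value for the bundle he receives is at most
\begin{align*}
    2x_i + v_i(B \cap M) \leq \Big( 2 + 2^{11}(256p + 117)(96p + 171) \Big) u = O(\log^2 n) \cdot u.
\end{align*}
This proves the theorem.
\end{proof}

\section{Randomized Mechanisms}

With randomization the market is unnecessary, and the incentive ratio becomes constant.

\begin{theorem}\label{thm:rand}
For subadditive valuations, there is a randomized mechanism that gives every agent $i$ a value of at least $s_i/21 \geq \MMS_i/21$ in every outcome and has an incentive ratio of at most $315$ in expectation.
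\end{theorem}

We first turn Lemma~\ref{lem:cheap} into a lottery that spreads each agent's bundle over the goods.

\begin{lemma}\label{lem:spread}
After the procedure of Section~\ref{sec:take}, there are random disjoint sets $F_i \subseteq M$, $i \in W$, such that $v_i(F_i) \geq (1 - 3\gamma)\tau_i/18$ always, and $\Pr[g \in F_i] \leq 6/n_i$ for all $i \in W$ and $g \in M$.
\end{lemma}

\begin{proof}
Consider all tuples of disjoint sets that meet the value guarantee, and let $P \subseteq \mathbb{R}^{W \times M}$ be the convex hull of their incidence vectors.
Suppose that $P$ is disjoint from $\{y : y_{ig} \leq 6/n_i \text{ for all } i, g\}$.
Then a hyperplane strictly separates the two sets.
Since the second set is unbounded below in every coordinate, the normal vector can be taken to be nonnegative.
We thus obtain nonnegative vectors $c_i$ such that every such tuple satisfies
\begin{align*}
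    \sum_{i \in W} c_i(F_i) > \sum_{i \in W} \frac{6c_i(M)}{n_i}.
\end{align*}
This contradicts Lemma~\ref{lem:cheap}.
\end{proof}

\begin{algorithm}[!htp]
\caption{A Randomized Mechanism for Subadditive Valuations}
\label{alg:rand}
\begin{algorithmic}[1]
    \State Run the procedure of Section~\ref{sec:take} with $\gamma = \frac{1}{21}$ and $\tau_i = \sigma_i$. Agents keep the goods they take.
    \State Draw sets $F_i$ as in Lemma~\ref{lem:spread}, and give $F_i$ to each $i \in W$.
    \State Give all remaining goods to one agent chosen independently and uniformly from $N$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We analyze Mechanism~\ref{alg:rand}.
Fix an agent $i$, and let $b = \max\{x_i, \sigma_i\}$, computed from his true valuation.

\paragraph{Fairness.}
Suppose that he reports truthfully.
If he takes a good, he receives at least $x_i \geq \sigma_i/21$.
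If he waits, he receives at least $(1 - \frac{3}{21})\sigma_i/18 = \sigma_i/21 \geq x_i$.
In every outcome, his utility is therefore at least $b/21 \geq s_i/21$.

\paragraph{Incentive ratio.}
We may assume that $G_i \neq \emptyset$.
Let $\mu$ attain the minimum in the definition of $\sigma_i$.
Applying Lemma~\ref{lem:split} with $c = n_i\mu$ shows that $v_i(T) \leq (2n_i\mu(T) + 1)b$ for every $T \subseteq G_i$.
Hence a random subset of $G_i$ that contains each good with probability at most $q/n_i$ has expected value at most $(2q + 1)b$.

Consider any report of agent $i$, and recall that it does not affect $G_i$ or $n_i$.
If he waits, he receives each good with probability at most $6/n_i + 1/n \leq 7/n_i$, so his expected utility is at most $15b$.
If he takes a good, he receives every other good with probability at most $1/n \leq 1/n_i$, so his expected utility is at most $x_i + 3b \leq 4b$.
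The incentive ratio is at most $15 \cdot 21 = 315$.
\end{proof}

\section{Discussion and Future Directions}

We have shown that, for subadditive valuations, a constant fraction of the maximin share can be guaranteed with a polylogarithmic incentive ratio deterministically, and with a constant ratio using randomization.
The main question left open is whether a deterministic mechanism can make both guarantees constant.
We do not know the answer even for additive valuations.
One logarithmic factor in Theorem~\ref{thm:det} comes from the exponent of the congestion penalty.
The other comes from rounding the markets of $O(\log n)$ groups, which we use because later agents may need a larger portion of the remaining goods.
It would also be interesting to know whether Theorem~\ref{thm:rand} can be strengthened to truthfulness in expectation, as it can for additive valuations \cite{MTW26}.

Our MMS mechanisms give no envy guarantee, and they do not narrow the gap between $1.5$ and $2$ for deterministic EF1 mechanisms with additive valuations \cite{TY24}.
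Appendix~\ref{sec:ef1} shows that randomized EF1 mechanisms can achieve a ratio of at most $n$ for all monotone valuations.
We do not know whether the dependence on $n$ is necessary there.

\appendix

\section{EF1 for Monotone Valuations}\label{sec:ef1}

In this appendix, valuations are only assumed to be normalized and monotone.
Given disjoint bundles $A_1, \ldots, A_n$, call agent $i$ \emph{satisfied} if every nonempty $A_j$ contains a good $g$ with $v_i(A_i) \geq v_i(A_j - g)$.
An allocation is EF1 if all agents are satisfied.

\begin{theorem}\label{thm:ef1}
For monotone valuations, there is a randomized mechanism that is EF1 in every outcome and has an incentive ratio of at most $n$ in expectation.
\end{theorem}

The proof rests on the fact that an agent's own EF1 constraint never lowers the best utility he can reach.
We show this by removing goods from envied bundles one at a time, in the spirit of \cite{CGH19}.

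\begin{lemma}\label{lem:repair}
If all agents other than $i$ are satisfied in an allocation $A$, then there is an EF1 allocation $A^*$ with $v_i(A_i^*) \geq v_i(A_i)$.
\end{lemma}

\begin{proof}
Set the bundle $B = A_i$ aside, and call the agent without a bundle \emph{active}.
Initially, this is agent $i$.
Suppose that the active agent $k$ has $v_k(Z - g) > v_k(B)$ for some held bundle $Z$ and some $g \in Z$.
Then he takes the best such set $Z - g$, the good $g$ is discarded, and the former holder of $Z$ becomes active.
Each step discards a good, so eventually no such pair exists.
At that point, the active agent takes $B$.

An agent who takes a bundle is satisfied at that moment, counting $B$ among the bundles.
He remains satisfied while he holds it, since the other bundles can only shrink.
The same applies to agents who keep their original bundles.
Thus all agents are satisfied at the end.
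Every bundle that agent $i$ takes is worth at least $v_i(B)$ to him.
Finally, the envy-cycle procedure \cite{LMMS04} allocates the discarded goods, keeps all agents satisfied, and lowers no utility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef1}]
The mechanism chooses an agent uniformly at random.
Among the allocations that are EF1 for the reports, which exist by \cite{LMMS04}, it outputs one that maximizes his reported value.

Let $b$ be the largest utility of agent $i$ in an EF1 allocation when he reports truthfully.
His truthful expected utility is at least $b/n$.
Under any misreport, every outcome satisfies all the other agents, so it is worth at most $b$ to him by Lemma~\ref{lem:repair}.
\end{proof}

\end{document}
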